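# An Alexandrov Theorem for DC Programs, with Root-n Confidence Sets for Almost Every Cost Vector and Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic programs on a compact subset of $R^d$ whose objective and finitely many inequality constraints are estimated from an i.i.d. sample. We assume that the expected functions are differences of convex functions (DC) and that the compact set has a DC error bound, as every finite union of compact convex sets does. For Lebesgue almost every linear cost term and feasible right-hand side, we prove that the optimal value has a second-order Taylor expansion and that the solution is unique and differentiable. No smoothness, semialgebraic structure, growth condition or qualification of the inequality constraints is assumed. If the integrands and their Lipschitz moduli are square integrable, then at almost every such parameter the sample solutions are asymptotically normal and efficient, and the bootstrap is consistent. Given a known Lipschitz constant and a known bound on the constraint integrands, we construct confidence sets for the whole solution set. They are valid for every parameter and sample size, and their diameter is $O_P(n^{-1/2})$ for almost every parameter.

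**Keywords:** universal confidence sets, expectation constraints, DC functions, Alexandrov's theorem, asymptotic normality

**MSC2020:** 90C15, 90C31, 49J52, 62F12, 62F25

## 1 Introduction

When the objective and the constraints of a decision problem are both estimated, one needs to know how far the computed solution can be from the true one. Following Pflug [13], Vogel [22] derived confidence sets for this purpose which are valid at every sample size. Their radius depends on a growth function and on a function $\nu$ which describes how the constraint set meets the optimal level set of the objective. She singled out $\nu$ as the critical ingredient, because it is hardly ever known. It is also costly. For a linear objective on a disc $\nu$ is quadratic, and the radius is of order $n^{-1/4}$. Later constructions obtain coverage without such knowledge ([23], [18]), but bounds on their size again rest on regularity of the true problem.

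Asymptotic theory gives the rate $n^{-1/2}$ and a normal limit under smoothness, constraint qualifications and second-order conditions ([16], [11], [7]). Davis, Drusvyatskiy and Jiang [4] allow a nonsmooth deterministic part, provided the integrand is smooth and the solution map has a $C^1$ localization. Such hypotheses cannot be checked when the distribution is unknown. They are usually justified by showing that they hold for almost all linear perturbations. Results of this type are available for sufficiently smooth problems [17] and for semialgebraic problems [5]. For convex problems, and for a fixed constraint set, generic second-order behavior follows from the theorems of Alexandrov and Mignot [12], see also [6].

These results leave out many programs whose estimated constraints are both nonsmooth and nonconvex. Typical cases are ramp approximations of chance constraints and constraints on the losses of piecewise linear models [3]. Expectation does not preserve semialgebraic structure: $\mathrm E|x-Z|$ has a kink at every atom of $Z$. It does preserve a representation as a difference of integrable convex functions.

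We show that this DC structure suffices. Our main result, Theorem 3, concerns DC programs with inequality constraints on a compact set with a DC error bound. It states that the optimal value has a second-order Taylor expansion at almost every feasible pair of cost vector and right-hand side. This value function need not be convex, concave or even continuous in the right-hand side. For Lipschitz integrands with second moments we deduce generic asymptotic normality, efficiency and bootstrap consistency (Theorem 4 and Corollary 4.1). Under known bounds on the integrands we obtain confidence sets which need no knowledge of $\nu$, are always valid, and have diameter $O_P(n^{-1/2})$ for almost every parameter (Theorems 1 and 5).

The proof of Theorem 3 builds on several earlier ideas. Touching by paraboloids is the Alexandrov–Bakelman–Pucci method. Fu [9] showed that bounds on the integrals of the Hessian minors of smooth approximations give a function second-order expansions almost everywhere. Pokorný and Rataj [14] established such bounds for DC functions. In our situation the bounds are available for the data but not for the value function. We transfer them by means of critical points. The difficult part is touching from above, since a max–min point need not be critical. We replace it with a critical point given by the saddle point theorem. Comparisons between min–max values and volumes also occur in symplectic geometry [21].

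The exceptional null set depends on the problem, and we give no test for whether a particular parameter belongs to it. It is avoided with probability one if the parameter is drawn from any density. The statistical results do not cover discontinuous integrands or estimated equality constraints.

Chapter 2 describes the model and the confidence sets. Chapter 3 treats the optimal value and Chapter 4 the solution sets. Two examples in Chapter 5 indicate the scope of the assumptions.

## 2 Universal confidence sets

Let $Q\subset R^d$ be nonempty and compact, and let $P$ be a distribution on a measurable space $\mathcal Z$. The integrands $\varphi^0,\dots,\varphi^m:Q\times\mathcal Z\to R$ are continuous in $x$ and integrable in $z$. We put
$$f_0(x)=\int\varphi^0(x,z)\,P(dz),\qquad g_0(x)=\Big(\int\varphi^j(x,z)\,P(dz)\Big)_{j=1}^m .$$
For a parameter $p=(c,b)\in R^d\times R^m$ the true problem is
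$$(P_0)\qquad \min\{f_0(x)+\langle c,x\rangle:\ x\in Q,\ g_0(x)\le b\}.$$
Its optimal value is $\Phi_0(p)$ and its solution set is $\Psi_0(p)$. Deterministic constraints may be among the $g_0^j$. "Almost every $p$" refers to Lebesgue measure on the set where $(P_0)$ is feasible.

Replacing $P$ with the empirical measure $\mathbb P_n$ of an i.i.d. sample gives $f_n$, $g_n$, $\Phi_n$ and $\Psi_n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm on $R^m$, and $\mathbf 1=(1,\dots,1)$. Probabilities are outer probabilities where measurability is in doubt.

A function on a Euclidean space is *DC* if it is a difference of two finite convex functions. Linear combinations, finite maxima and finite minima of DC functions are DC. The following conditions will be used.

**(DC1)** $f_0,g_0^1,\dots,g_0^m$ are restrictions to $Q$ of DC functions on $R^d$.

**(DC2)** There is a DC function $D$ on $R^d$ with $D=0$ on $Q$ and $D\ge \operatorname{dist}(\cdot,Q)$.

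**(L)** All $\varphi^j(x,\cdot)$ lie in $L^2(P)$, and $|\varphi^j(x,z)-\varphi^j(y,z)|\le M(z)|x-y|$ for some $M\in L^2(P)$.

**(B)** For a known $L>0$, (L) holds with $M\equiv L$, and $|\varphi^j|\le L$ for $j\ge1$.

If $Q$ is a finite union of compact convex sets, (DC2) holds with $D=\operatorname{dist}(\cdot,Q)$. Integer variables are therefore allowed.

Under (B) we relax the sample problem, as in [22] and [23], but we let the tolerance depend on the distance between the points being compared. For $\varepsilon>0$ let
$$\tau(t)=\frac{L(6\sqrt d+\varepsilon)}{n}\,(1+2\sqrt n\,t)^{3/2}.$$
Call $x\in Q$ *plausible* if there is a $w\in R^m$ with $\|w\|\le L\varepsilon/\sqrt n$ such that $g_n(x)\le b+w$ and, for all $y\in Q$,
$$g_n(y)+\tau(|y-x|)\mathbf 1\le b+w\quad\Longrightarrow\quad f_n(x)+\langle c,x\rangle\le f_n(y)+\langle c,y\rangle+\tau(|y-x|).$$
Let $C_{n,\varepsilon}(p)$ be the smallest closed box with sides parallel to the axes which contains all plausible points.

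**Theorem 1 (Coverage)** *Under (B), for every $p$, $n$ and $\varepsilon>0$,*
$$P\{\Psi_0(p)\not\subset C_{n,\varepsilon}(p)\}\le \mathcal K(\varepsilon):=\frac{2d(3m+1)}{e^{\varepsilon^2/2}-1}.$$

**Proof.** Fix $x^*\in\Psi_0(p)$ and write $\Delta^j(x)=\int\varphi^j(x,\cdot)\,d(\mathbb P_n-P)$. For fixed $j$ let
$$W(t)=\sqrt n\,\sup\{|\Delta^j(y)-\Delta^j(x^*)|:\ y\in Q,\ |y-x^*|\le t\}.$$
By Hoeffding's lemma, the increment of $\sqrt n\Delta^j$ between $y$ and $y'$ is sub-Gaussian with parameter $L|y-y'|$. The index set has $t2^{-l}$-nets with at most $2^{(l+2)d}$ points. Chaining gives
$$\mathrm EW(t)\le Lt\sum_{l\ge1}2^{1-l}\sqrt{2(l+3)d\log2}\le6L\sqrt d\,t .$$
The bounded differences inequality then yields $P\{W(t)>Lt(6\sqrt d+s)\}\le e^{-s^2/2}$.

Apply this with $t=2^i/\sqrt n$ and $s=\varepsilon\sqrt{i+1}\le\varepsilon 2^{i/2}$ for $i=0,1,\dots$, and apply Hoeffding's inequality to $\Delta^j(x^*)$ for $j\geq 1$. Outside an event of probability at most $(3m+1)/(e^{\varepsilon^2/2}-1)$ we obtain
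$$|\Delta^j(y)-\Delta^j(x^*)|\le\tau(|y-x^*|)\quad(y\in Q,\ j\ge0),\qquad |\Delta^j(x^*)|\le L\varepsilon/\sqrt n\quad(j\ge1).$$
Take $w=(\Delta^j(x^*))_{j\ge1}$. Then $g_n(x^*)\le b+w$. Every $y$ which satisfies the premise in the definition of plausibility is feasible for $(P_0)$, so the conclusion follows from the optimality of $x^*$. Thus $x^*$ is plausible.

Finally, use this for $2d$ solutions at which the coordinates attain their extrema on $\Psi_0(p)$. □

The size of these sets depends on the second-order behavior of $\Phi_0$, to which we now turn.

## 3 Expansion of the optimal value

This chapter is deterministic. Let $N=d+m$. A function has a *second-order expansion* at $p$ if it is finite near $p$ and differs from a polynomial of degree at most two by $o(|p'-p|^2)$ as $p'\to p$. Alexandrov's theorem says that finite convex functions have this property almost everywhere. If two functions have expansions at $p$ and agree on a set of density one at $p$, their polynomials coincide.

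We also use Rabinowitz's saddle point theorem [15, Theorem 4.6] in the following form. Let $I\in C^1(R^d\times R^N)$, and suppose that every sequence along which $I$ is bounded and $\nabla I\to0$ is bounded. Let $\mathcal B=\{\bar x\}\times\{p:|p-v|\le R\}$, and suppose that the maximum of $I$ on the boundary sphere of $\mathcal B$ is less than $\inf_xI(x,v)$. Then
$$\inf_\gamma\max_{\mathcal B} I\circ\gamma \tag{1}$$
is a critical value of $I$. The infimum is over the continuous maps $\gamma:\mathcal B\to R^d\times R^N$ which fix the boundary sphere pointwise.

**Lemma 1 (Critical Points)** *Let $S\in C^1(R^d\times R^N)$ be $\ell$-Lipschitz in $p$, with $S(x,0)\to\infty$ as $|x|\to\infty$, and put $V(p)=\min_xS(x,p)$. For $\sigma\in\{1,-1\}$, $k>0$ and $v\in R^N$, the function*
$$I(x,p)=S(x,p)-\tfrac{\sigma k}2|p-v|^2$$
*has a critical point $(x,p)$ such that*
$$\sigma S(x,p)-\tfrac k2|p-v|^2\ge\sigma V(p')-\tfrac k2|p'-v|^2\quad\text{for all }p'\in R^N, \tag{2}$$
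$$|p-v|\le \ell/k,\qquad S(x,v)\le V(v)+2\ell^2/k. \tag{3}$$

**Proof.** Every critical point satisfies $k|p-v|=|\nabla_pS|\le\ell$.

For $\sigma=-1$ take a global minimizer of the coercive function $I$. Then (2) holds. Moreover $S(x,p)\le V(v)$, which gives (3).

For $\sigma=1$ let $\bar x$ minimize $S(\cdot,v)$, and let $R>2\ell/k$. We have
$$I(\bar x,p')\le V(v)+\ell|p'-v|-\tfrac k2|p'-v|^2. \tag{4}$$
For $|p'-v|\ge R$ this is less than $V(v)=\inf_xI(x,v)$. Along a sequence with $\nabla I\to0$ the component $p$ is bounded. If $I$ is also bounded along it, then so is $x$. Hence there is a critical point $(x,p)$ at the level (1).

By Brouwer's theorem the image of every admissible $\gamma$ meets $R^d\times\{p'\}$ whenever $|p'-v|\le R$. This proves (2) for these $p'$, and in particular $I(x,p)\ge V(v)$. For the remaining $p'$, (2) now follows from (4).

Taking $\gamma$ to be the identity gives $I(x,p)\le V(v)+\ell^2/(2k)$. Therefore
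$$S(x,v)\le I(x,p)+\tfrac k2|p-v|^2+\ell|p-v|\le V(v)+2\ell^2/k.\qquad\square$$

**Lemma 2 (Determinant Bound)** *Let $A$ and $U$ be symmetric $N\times N$ matrices with $-U\preceq A\preceq U$ and $U\succeq \mathrm{Id}$. If $E_1,E_2$ are diagonal with entries in $[-1,1]$, then $|\det(E_1+E_2A)|\le2^N\det U$.*

**Proof.** By multilinearity in the rows, the left side is at most the sum of the absolute values of the $2^N$ principal minors of $A$, the empty minor being $1$. Let $A'$ and $U'$ be corresponding principal submatrices. The eigenvalues of $U'^{-1/2}A'U'^{-1/2}$ lie in $[-1,1]$, so $|\det A'|\le\det U'$. Interlacing and $U\succeq\mathrm{Id}$ give $\det U'\le\det U$. □

In the next theorem $b$ may enter the problem in any DC manner.

**Theorem 2 (Expansion of a DC Minimum Function)** *Let $F$ be DC on $R^d\times R^m$ and let $Q$ satisfy (DC2). Then*
$$V(c,b)=\min_{x\in Q}\,\big(F(x,b)+\langle c,x\rangle\big)$$
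*has a second-order expansion at almost every point of $R^N$.*

**Proof.** It is enough to consider parameters in an open ball $W\subset R^N$. Let $B\subset R^d$ be an open ball containing $Q$.

*Step 1: removal of the set $Q$.* Let $S_0$ be an $\ell$-Lipschitz function on $R^d\times R^N$, with $\ell>0$, which equals $F(x,b)+\langle c,x\rangle$ on $B\times W$. Let $\tilde D$ be the maximum of $\operatorname{dist}(\cdot,Q)$ and a Lipschitz extension of $D|_B$. The function
$$S(x,p)=S_0(x,p)+(\ell+1)\tilde D(x)$$
is Lipschitz, and it is $\ell$-Lipschitz in $p$. Redefine $V(p)$ as $\min_{x\in Q}S(x,p)$, which changes nothing on $W$. Comparison with a nearest point of $Q$ gives
$$S(x,p)\ge V(p)+\operatorname{dist}(x,Q). \tag{5}$$
Thus $V(p)$ is also the minimum over all of $R^d$. On $B\times W$ we have $S(x,p)=f(x,b)+\langle c,x\rangle$, where $f=F+(\ell+1)D=u'-u''$ with finite convex functions $u',u''$ on $R^N$. Write $y=(x,b)$ and $u(y)=u'(y)+u''(y)+|y|^2/2$.

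*Step 2: a finite measure.* Mollify in each coordinate with the same even, nonnegative, smooth kernel supported in $[-1/i,1/i]$. Denote the results by $S_i,f_i,u_i$. Then $S_i\to S$ uniformly. Near any compact subset of $B\times W$, for large $i$,
$$S_i(x,p)=f_i(x,b)+\langle c,x\rangle.$$
Moreover $-\nabla^2u_i\preceq\nabla^2f_i\preceq\nabla^2u_i$ and $\nabla^2u_i\succeq\mathrm{Id}$.

Let $\Omega$ be a ball containing all $(x,b)$ with $x\in B$ and $(c,b)\in W$ for some $c$. Let $\mu_i$ be the image of the measure $\det\nabla^2u_i(y)\,dy$ on $\Omega$ under the map
$$\Theta_i(x,b)=\big(x,\,(-\nabla_xf_i(x,b),\,b)\big)\in R^d\times R^N.$$
The maps $\nabla u_i$ are injective and uniformly bounded on $\Omega$. Hence the total masses $\operatorname{vol}(\nabla u_i(\Omega))$ of the $\mu_i$ are bounded. Their supports lie in one compact set. Passing to a subsequence, we may assume that $\mu_i$ converges weakly to a finite measure $\mu$.

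*Step 3: touching paraboloids.* For $\sigma=\pm1$ and integers $k\ge1$, let $T_{\sigma,k}$ be the set of points at which $\sigma V-\frac k2|\cdot-v|^2$ attains its global maximum for some $v$. Such a $v$ is within $\ell/k$ of the point, so $T_{\sigma,k}$ is closed. These sets increase with $k$. We claim that, for either sign, their union contains almost all of $W$.

Suppose not. Then there is a compact $A\subset W$ of positive volume which is disjoint from every $T_{\sigma,k}$. By (5) the set
$$G=\{(x,p):\ p\in A,\ S(x,p)=V(p)\}$$
is a compact subset of $Q\times A$. Its closed $\delta$-neighborhoods $G_\delta$ decrease to $G$. Fix $\delta>0$ such that $G_\delta\subset B\times W$ and
$$\mu(G_\delta\setminus G)<2^{-N}\operatorname{vol}(A). \tag{6}$$
By (5) and compactness we can fix $k\geq 1$ with the following property: if $v\in A$, $|p-v|\le\ell/k$ and $S(x,v)\le V(v)+3\ell^2/k$, then $(x,p)\in G_\delta$.

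For $v\in A$ let $\omega_i(v)$ be a critical point supplied by Lemma 1 for $S_i$. By (3), all these points lie in $G_\delta$ when $i$ is large.

They also stay at a positive distance from $G$, uniformly for $v\in A$ and large $i$. Otherwise, along a subsequence, $v_i\to v$ and $\omega_i(v_i)\to(x,p)\in G$. Passing to the limit in (2) and using $S(x,p)=V(p)$, we would obtain $p\in A\cap T_{\sigma,k}$, which is impossible. Hence there is a compact set $E\subset G_\delta\setminus G$ which contains $\omega_i(v)$ for all $v\in A$ and all large $i$.

At $\omega_i(v)=(x,(c,b))$ the critical point equations are
$$c=-\nabla_xf_i(x,b),\qquad (x,\nabla_bf_i(x,b))=\sigma k\,((c,b)-v).$$
With $y=(x,b)$ they say that $\omega_i(v)=\Theta_i(y)$ and $v=Y_i(y)$, where
$$Y_i(y)=\Big(-\nabla_xf_i(y)-\frac\sigma kx,\ \ b-\frac\sigma k\nabla_bf_i(y)\Big).$$
Consequently $A\subset Y_i(\Omega\cap\Theta_i^{-1}(E))$. The Jacobian matrix of $Y_i$ has the form $E_1+E_2\nabla^2f_i$ considered in Lemma 2. The area formula gives
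$$\operatorname{vol}(A)\le\int_{\Omega\cap\Theta_i^{-1}(E)}|\det \nabla Y_i|\,dy\le2^N\mu_i(E).$$
Since $E$ is compact, $\limsup_i\mu_i(E)\le\mu(E)$. This contradicts (6) and proves the claim.

*Step 4: the expansion.* Fix $k$. Let $V^+$ be the infimum of all paraboloids $a+\frac k2|\cdot-v|^2$ lying above $V$. Let $V^-$ be the supremum of all paraboloids $a-\frac k2|\cdot-v|^2$ lying below $V$. Both are finite, because $V$ is Lipschitz. Up to a quadratic term, $V^+$ is concave and $V^-$ is convex. Both therefore have second-order expansions almost everywhere.

We have $V^-\le V\le V^+$, with equality on $T_{1,k}\cap T_{-1,k}$. At almost every point of this set the two expansions exist and, by the density theorem, coincide. There $V$ has the same expansion. By Step 3 these sets exhaust almost all of $W$ as $k\to\infty$. □

We pass to constraints by exact penalization. Exactness for almost every right-hand side is a classical consequence of monotonicity [2]. It need not hold on a whole neighborhood of the parameter, so we compare two penalty levels.

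**Theorem 3 (Expansion of the Optimal Value)** *Under (DC1) and (DC2), the function $\Phi_0$ has a second-order expansion at almost every $p$.*

**Proof.** For integers $K\geq 1$ let $V_K$ be the minimum function of Theorem 2 for
$$F(x,b)=f_0(x)+K\max\{0,\ g_0^1(x)-b_1,\dots,g_0^m(x)-b_m\}.$$
Then $V_K\le V_{K+1}\le\Phi_0$ and
$$V_K(c,b)=\inf_{t\ge0}\big(\Phi_0(c,b+t\mathbf 1)+Kt\big).$$
The function $t\mapsto\Phi_0(c,b+t\mathbf 1)$ is nonincreasing and bounded below. If it has a finite derivative at $0$, then $V_K(p)=\Phi_0(p)$ for large $K$. Since $\Phi_0$ is lower semicontinuous, the sets $A_K=\{V_K=\Phi_0\}$ are Borel. By Lebesgue's differentiation theorem and Fubini's theorem, they cover almost all feasible parameters.

By Theorem 2, almost every $p\in A_K$ is a density point of $A_K$ at which $V_K$ and $V_{K+1}$ have second-order expansions. The two functions agree on $A_K$, so they have the same polynomial $\pi$.

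Let $p'=(c',b')$ with $\rho=|p'-p|\to0$. Then $\Phi_0(p')\ge V_K(p')=\pi(p')+o(\rho^2)$.

For the opposite inequality fix $\eta>0$ and put $p''=(c',b'-\eta\rho^2\mathbf 1)$. Let $x$ attain $V_{K+1}(p'')$, and let $t\ge0$ be its largest constraint violation at $p''$. Using $x$ as a competitor for $V_K(p'')$ gives
$$t\le V_{K+1}(p'')-V_K(p'')=o(\rho^2).$$
For small $\rho$ we have $t\le\eta\rho^2$, so $x$ is feasible at $p'$. Hence
$$\Phi_0(p')\le V_{K+1}(p'')\le \pi(p')+(K+1)\eta\rho^2+o(\rho^2).$$
As $\eta$ was arbitrary, the proof is complete. □

Call $p$ *regular* if $\Phi_0$ has a second-order expansion there. We write the expansion as
$$\begin{aligned}\Phi_0(c+h,b+w)={}&\Phi_0(p)+\langle x_0,h\rangle-\langle\lambda,w\rangle\\&-\tfrac12\langle h,Hh\rangle+\langle h,Jw\rangle+\tfrac12\langle w,H'w\rangle+o(|h|^2+|w|^2),\end{aligned} \tag{7}$$
with symmetric $H,H'$. Concavity in $c$ gives $H\succeq0$, and monotonicity in $b$ gives $\lambda\ge0$.

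**Corollary 3.1** *At a regular $p$ we have $\Psi_0(p)=\{x_0\}$ and*
$$\sup_{x\in\Psi_0(c+h,b+w)}|x-x_0+Hh-Jw|=o(|h|+|w|). \tag{8}$$

**Proof.** Let $|h|+|w|\le\rho$ and $x\in\Psi_0(c+h,b+w)$. For a unit vector $e$ and $t>0$,
$$\Phi_0(c+h+t\rho e,b+w)-\Phi_0(c+h,b+w)\le t\rho\langle x,e\rangle .$$
For fixed $t$, (7) turns this into
$$\langle x-x_0+Hh-Jw,e\rangle\ge-\tfrac12t\rho\langle e,He\rangle-o(\rho),$$
uniformly in $e,h,w,x$. Divide by $\rho$, let $\rho\to0$, and then let $t\to0$. The case $h=0$, $w=0$ gives uniqueness. □

## 4 Approximation of the solution sets

Sampling changes the functions, and not merely $c$ and $b$. We first show that a regular parameter is stable under such changes. Put $f^c(x)=f_0(x)+\langle c,x\rangle$.

**Lemma 3 (Stability)** *Let $f_0,g_0$ be continuous and let $p$ be regular. There are $\eta,\delta,K_0>0$ with the following property. Suppose that $u\ge 0$, $\|w\|^2+u\le\delta$, and that $R^0,\dots,R^m:Q\to R$ satisfy $|R^j(y)|\le\eta|y-x_0|^2+u$. Then the problem*
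$$\min\{f^c(x)+R^0(x):\ x\in Q,\ g_0^j(x)+R^j(x)\le b_j+w_j,\ j=1,\dots,m\}$$
*is feasible, and each of its solutions satisfies $|x-x_0|^2\le K_0(\|w\|^2+u)$.*

**Proof.** There are $\delta_0\in(0,1]$, $K\geq 1$ and $\kappa>0$ such that two facts hold whenever $\|w'\|\le\delta_0$.

(a) There is a $y\in\Psi_0(c,b+w')$ with $|y-x_0|\le K\|w'\|$ and $f^c(y)\le\Phi_0(p)-\langle\lambda,w'\rangle+K\|w'\|^2$.

(b) Every $x\in Q$ with $g_0(x)\le b+w'$ satisfies
$$f^c(x)\ge\Phi_0(p)-\langle\lambda,w'\rangle+\kappa|x-x_0|^2-K\|w'\|^2 .$$

Fact (a) follows from (7) and (8). For (b), combine (7) with $f^c(x)+\langle h,x\rangle\ge\Phi_0(c+h,b+w')$ at $h=-2\kappa(x-x_0)$. Since $Q$ is bounded, a sufficiently small $\kappa\le1/(4K)$ works for all $x$.

Let $s=\|w\|^2+u$. Take $\eta\le1/(4K^2)$ and $\delta\le1/2$ so small that the vectors $w'$ below have norm at most $\delta_0$. For $w'=w-2s\mathbf 1$, the point in (a) satisfies
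$$|R^j(y)|\le\tfrac12\|w\|^2+2s^2+u\le2s.$$
It is therefore feasible for the perturbed problem. Its perturbed objective value is at most $\Phi_0(p)-\langle\lambda,w\rangle+Cs$, where $C$ depends only on $K$ and $\lambda$.

For a solution $x$ put $a=\eta|x-x_0|^2+u$. By (b) with $w'=w+a\mathbf 1$, after enlarging $C$,
$$f^c(x)+R^0(x)\ge\Phi_0(p)-\langle\lambda,w\rangle+\kappa|x-x_0|^2-C(a+\|w\|^2).$$
Thus $(\kappa-C\eta)|x-x_0|^2\le2Cs$. Requiring also $\eta\le\kappa/(2C)$ finishes the proof. □

We treat three approximations $\tilde P_n$ of $P$ together:

1. the empirical measure $\mathbb P_n$;
2. the empirical measure of a bootstrap resample of size $n$;
3. the measure $(1+s/\sqrt n)P$, where $s$ is bounded and $\int s\,dP=0$. Here $n$ may tend to infinity through the reals.

Let $\tilde\Phi_n$ and $\tilde\Psi_n$ be the optimal value and the solution set under $\tilde P_n$.

**Theorem 4 (Linear Expansion of the Solutions)** *Under (DC1), (DC2) and (L), almost every $p$ is regular and admits a function $\psi\in L^2(P;R^d)$ with mean zero and the following property. In each of the three cases, $\tilde\Psi_n(p)$ is nonempty with probability tending to one, and*
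$$\sup_{x\in\tilde\Psi_n(p)}\Big|x-x_0-\int\psi\,d\tilde P_n\Big|=o_P(n^{-1/2}).$$
*With $\lambda_0=1$, the optimal values satisfy*
$$\tilde\Phi_n(p)=\Phi_0(p)+\sum_{j=0}^m\lambda_j\int\varphi^j(x_0,\cdot)\,d(\tilde P_n-P)+O_P(n^{-1}).$$

**Proof.** *Step 1: the influence function.* The integrands may have kinks at $x_0$. As in the chain rule of Ambrosio and Dal Maso [1], we differentiate them only along the solution map.

Choose $x(p)\in\Psi_0(p)$ for every feasible $p$. By Theorem 3, (8) and (L), the maps $p\mapsto\varphi^j(x(p),\cdot)\in L^2(P)$ are pointwise Lipschitz almost everywhere. By Stepanov's theorem [8, 3.1.9] they are differentiable almost everywhere. That theorem holds for Hilbert-valued maps, because its two ingredients, Lipschitz extension and Rademacher's theorem, do.

Fix a regular $p$ at which these maps are differentiable:
$$\varphi^j(x(c+h,b+w),\cdot)=\varphi^j(x_0,\cdot)+\langle\alpha^j,h\rangle+\langle\beta^j,w\rangle+o(|h|+|w|)\quad\text{in }L^2(P). \tag{9}$$
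If $Hh=0$, then (8) and (L) give $\langle\alpha^j,h\rangle=0$ almost surely. So $\alpha^j$ takes its values in the range of $H$. Write $\varphi=(\varphi^1,\dots,\varphi^m)$, and define $\psi$ by centering the function
$$\sum_{j=0}^m\lambda_j\alpha^j-J\varphi(x_0,\cdot).$$

*Step 2: empirical process bounds.* Put $r=n^{-1/2}$, $\mathbb G_n=(\tilde P_n-P)/r$, and
$$\zeta=-\mathbb G_n\varphi(x_0,\cdot),\qquad b_n=b+r\zeta,\qquad R_n^j(x)=r\,\mathbb G_n\big(\varphi^j(x,\cdot)-\varphi^j(x_0,\cdot)\big).$$
Up to the additive constant $r\mathbb G_n\varphi^0(x_0,\cdot)$, the approximating problem is
$$\min\{f^c(x)+R_n^0(x):\ x\in Q,\ g_0^j(x)+R_n^j(x)\le b_{n,j},\ j=1,\dots,m\}. \tag{10}$$
For $\chi\in L^2(P)$, $t>0$ and $0<\theta\le1$ we have
$$\mathrm E|\mathbb G_n\chi|^2\le C\int\chi^2dP,\qquad \mathrm E\sup|R^j_n(x)-R_n^j(y)|\le Crt\sqrt\theta. \tag{11}$$
The supremum is over $x,y\in Q$ within distance $t$ of $x_0$ with $|x-y|\le\theta t$.

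The first bound is elementary. In case 1 the second follows from symmetrization and the entropy bound [20, Lemma 2.3.1 and Corollary 2.2.8]. Indeed, the symmetrized process is sub-Gaussian for the metric $\|M\|_{L^2(\mathbb P_n)}|x-y|$. In case 2 apply the same argument conditionally on the sample and add the bound of case 1. In case 3 use the Cauchy–Schwarz inequality.

For every $\eta>0$ it follows, as in [10, Lemma 4.1], that
$$|R_n^j(y)|\le\eta|y-x_0|^2+U_n\quad(y\in Q,\ j\geq 0),\qquad U_n=O_P(r^2). \tag{12}$$
To see this, apply (11) with $\theta=1$ and Markov's inequality on the balls of radius $2^iar$, $i\ge0$. The probability that (12) fails with $U_n=a^2r^2$ is at most $C(\eta)/a$.

Lemma 3 and compactness now show that (10) has solutions with probability tending to one. All of them are within $O_P(r)$ of $x_0$.

*Step 3: linearization.* Let $h,w$ be random vectors of order $O_P(1)$, and let $x\in Q$ satisfy $x=x_0+r(-Hh+Jw)+o_P(r)$. Then
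$$nR_n^j(x)=\langle\mathbb G_n\alpha^j,h\rangle+\langle\mathbb G_n\beta^j,w\rangle+o_P(1). \tag{13}$$
For fixed $(h,w)$ and $x=x(c+rh,b+rw)$, this follows from (9) and the first bound in (11). In general, restrict $(h,w)$ to a large ball and replace it by the nearest point of a finite $\theta$-net. By (8) and (11), this changes the two sides by $O_P(\sqrt\theta)$. Letting $\theta\to0$ proves (13).

Define
$$\rho_j(h)=\langle\mathbb G_n\alpha^j,h\rangle+\langle\mathbb G_n\beta^j,\zeta\rangle,\qquad q_n(h)=\tfrac12\langle h,Hh\rangle+\sum_{j=0}^m\lambda_j\rho_j(h).$$
The linear coefficient $\xi=\sum_j\lambda_j\mathbb G_n\alpha^j$ of $q_n$ lies in the range of $H$. Hence $q_n$ has a minimizer $h^*=O_P(1)$, and $Hh^*=-\xi$. For $h,w=O_P(1)$, (7) gives
$$\begin{aligned}\Phi_0(c+rh,b_n+r^2w)={}&\Phi_0(c,b_n)+r\langle x_0,h\rangle\\&+r^2\big(\langle h,J\zeta\rangle-\tfrac12\langle h,Hh\rangle-\langle\lambda,w\rangle\big)+o_P(r^2).\end{aligned} \tag{14}$$
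Write the optimal value of (10) as $\Phi_0(c,b_n)+r^2v_n$.

*Step 4: an upper bound for $v_n$.* Fix $\theta>0$, put $w_j=-\rho_j(h^*)-\theta$, and let $\tilde x=x(c+rh^*,b_n+r^2w)$. By (8),
$$\tilde x=x_0+r(-Hh^*+J\zeta)+o_P(r).$$
By (13), $nR_n^j(\tilde x)=\rho_j(h^*)+o_P(1)$. So $\tilde x$ is feasible for (10) with probability tending to one. Insert (14) into the identity
$$f^c(\tilde x)=\Phi_0(c+rh^*,b_n+r^2w)-r\langle h^*,\tilde x\rangle.$$
This yields $v_n\le q_n(h^*)+\theta\sum_{j\ge1}\lambda_j+o_P(1)$. Since $\theta$ is arbitrary,
$$v_n\le q_n(h^*)+o_P(1). \tag{15}$$

*Step 5: a lower bound for $v_n$.* Let $\hat x=x_0+r(J\zeta+y)$ be any solution of (10). By Step 2, $y=O_P(1)$ and $nR_n^j(\hat x)=O_P(1)$. With $w_j=-nR_n^j(\hat x)$ we have $g_0(\hat x)\le b_n+r^2w$, and hence
$$f^c(\hat x)+r\langle h,\hat x\rangle\ge\Phi_0(c+rh,b_n+r^2w).$$
For every $h=O_P(1)$, (14) now gives
$$v_n\ge-\langle h,y\rangle-\tfrac12\langle h,Hh\rangle+\sum_{j=0}^m\lambda_j\,nR_n^j(\hat x)+o_P(1). \tag{16}$$
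Taking $h=0$ and using (15) shows that $v_n=O_P(1)$. Together with (7), this proves the assertion on the optimal values.

Let $y'$ be the projection of $y$ onto the kernel of $H$. For a constant $a>0$, take $h=-ay'$ in (16). Then $a|y'|^2\le O_P(1)+o_P(1)$, where the $O_P(1)$ term does not depend on $a$. Thus $y'=o_P(1)$, and $y=-H\hat h+o_P(1)$ for some $\hat h=O_P(1)$.

Now (13) applies to $\hat x$, and (16) with $h=\hat h$ reads $v_n\ge q_n(\hat h)+o_P(1)$. By (15),
$$\tfrac12\langle\hat h-h^*,H(\hat h-h^*)\rangle=q_n(\hat h)-q_n(h^*)=o_P(1).$$
Therefore $y=\xi+o_P(1)$, and
$$\hat x=x_0+r(\xi+J\zeta)+o_P(r)=x_0+\int\psi\,d\tilde P_n+o_P(r).$$
The solution $\hat x$ was arbitrary, so the expansion is uniform over $\tilde\Psi_n(p)$. □

**Corollary 4.1** *Under the assumptions of Theorem 4, the following holds for almost every $p$, with the possibly singular matrix $\Sigma=\int\psi\psi^T dP$. For measurable sample solutions $\hat x_n$, the law of $\sqrt n(\hat x_n-x_0)$ tends to $\mathcal N(0,\Sigma)$. For measurable bootstrap solutions $\hat x_n^*$, the conditional law of $\sqrt n(\hat x_n^*-\hat x_n)$ has the same weak limit in probability. The estimator $\hat x_n$ is asymptotically efficient in the nonparametric model.*

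**Proof.** Cases 1 and 2 reduce the first two claims to the central limit theorem and the bootstrap theorem for means. By case 3, the derivative of the solution along the path $(1+ts)P$ is $\int\psi s\,dP$. Bounded scores are dense among the centered functions in $L^2(P)$, so $\psi$ is the efficient influence function. An estimator which is asymptotically linear with this influence function is efficient [19, Section 25.3]. □

**Corollary 4.2** *Under the assumptions of Theorem 4, for almost every $p$, every local solution $x^*$ of $(P_0)$ is strict. With probability tending to one the sample problem has local solutions $\hat x_n$ for which $\sqrt n(\hat x_n-x^*)$ is asymptotically normal.*

**Proof.** For each rational $a\in R^d$, add the constraint $|x-a|^2\le b_{m+1}$. By Fubini's theorem, for almost every $p$, Theorem 4 applies for all these $a$ and almost all feasible $b_{m+1}$. Given $x^*$, choose such a ball which contains $x^*$ in its interior and on which $x^*$ is optimal. The solution in this ball is unique, and the sample solutions lie in its interior with probability tending to one. □

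We return to the sets of Chapter 2.

**Theorem 5 (Size of the Confidence Sets)** *Under (DC1), (DC2) and (B), for almost every $p$ and every fixed $\varepsilon>0$,*
$$\sup_{x\in C_{n,\varepsilon}(p)}|x-x_0|=O_P(n^{-1/2}).$$

**Proof.** Let $p$ be regular, and take $\eta,\delta,K_0$ from Lemma 3. We use the notation of the preceding proof of Theorem 4 in case 1. A plausible point $x$, with its vector $w$, solves the problem of Lemma 3 with right-hand side $b+w+r\zeta$ and perturbations
$$R^j(x)=R_n^j(x),\qquad R^j(y)=R_n^j(y)+\tau(|y-x|)\quad(y\ne x).$$
For every $\theta>0$, Young's inequality gives $\tau(t)\le\theta t^2+C_\theta/n$. Choose $\theta$ with $4\theta\le\eta$, $4\theta K_0\le1$ and $4\theta(\operatorname{diam}Q)^2\le\delta$. By (12) with $\eta/2$ in place of $\eta$,
$$|R^j(y)|\le\eta|y-x_0|^2+u,\qquad u=U_n+C_\theta/n+2\theta|x-x_0|^2.$$
With probability tending to one, Lemma 3 applies to all plausible $x$ at once. It gives
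$$|x-x_0|^2\le2K_0\big(\|w+r\zeta\|^2+U_n+C_\theta/n\big)=O_P(1/n).$$
Passing to the enclosing box costs at most a factor $\sqrt d$. □

If $\Sigma\neq0$, this order cannot be improved. By case 3 of Theorem 4, there are distributions whose solutions are at distance of order $n^{-1/2}$ from $x_0$ and whose $n$-fold products are as close to $P^n$ in total variation as we like. A confidence set of a fixed level above $1/2$ must contain both solutions with probability bounded away from zero.

## 5 Examples

The first example shows that the assumptions can be checked without knowing $P$. Let $B\supset Q$ be an open ball. Let $\mathcal D$ consist of the functions $u-v$ on $B\times\mathcal Z$, where $u$ and $v$ are bounded, measurable in $z$ and convex in $x$. This vector space contains the bounded measurable functions whose $x$-gradients are uniformly Lipschitz. It is closed under maxima and minima, since
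$$\max\{u-v,\ u'-v'\}=\max\{u+v',\ u'+v\}-(v+v').$$
If $\chi:R\to R$ is convex and $K$-Lipschitz, then $\chi(u-v)+K(u+v)$ is convex. Hence $\mathcal D$ is closed under composition with $C^2$ functions of one variable, and so under products. Bounded convex functions are uniformly Lipschitz on a smaller ball containing $Q$, and they extend from there to finite convex functions on $R^d$. Integrands in $\mathcal D$ therefore satisfy (DC1) and (B) for every distribution.

For instance, a joint chance constraint $P\{\max_l\gamma_l(x,Z)>0\}\le b_1$ with finitely many $\gamma_l\in\mathcal D$ is commonly replaced, for a fixed $t>0$, by the conservative constraint
$$\mathrm E\min\big\{1,\ \max\{0,\ 1+\max_l\gamma_l(x,Z)/t\}\big\}\le b_1 .$$
Its integrand lies in $\mathcal D$. So do the squared, logistic and ramp losses of a ReLU network with bounded data, viewed as functions of the weights. Theorems 1 and 3–5 apply to all programs built from such integrands on a finite union of compact convex sets.

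The second example shows that the DC conditions matter. Fix $\alpha\in(0,1)$ and increasing positive integers $n_k$. Put $a_k=2^{-k-1}$, $s_k=n_k^{-1/2}$ and $r_k=s_k^{(1+\alpha)/2}$. Let $n_k$ grow so fast that $s_k/s_{k-1}$ and $r_{k+1}$ are $o(a_kr_k)$. On $Q=[0,1]\times[-2,2]$ take the deterministic objective
$$f_0(t,y)=\frac{y^2}2+\sum_{k\ge1}a_kr_k^2\cos\Big(\frac y{r_k}+\frac t{s_k}\Big)$$
and the single constraint integrand $\varphi^1=t-Z$, with $Z$ standard normal. Conditions (L) and (DC2) hold. The gradient of the $k$-th summand has $\alpha$-Hölder norm $O(a_k)$, so $f_0\in C^{1,\alpha}$. Also $|\partial_tf_0|\le1/2$ and $1/2\le\partial_y^2f_0\le3/2$.

Let $c_1<-1$, $|c_2|<1$ and $0<b<1$. The true solution is $(b,y(b))$, where $y(t)$ solves $\partial_yf_0(t,y)=-c_2$. For $n=n_k$, with probability tending to one, the sample solution is $(t',y(t'))$, where $t'=b+s_k\xi$ and $\xi$ is standard normal. With $\phi_k=y(b)/r_k+b/s_k$,
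$$\begin{aligned}\tfrac32|y(t')-y(b)|&\ge|\partial_yf_0(t',y(b))-\partial_yf_0(b,y(b))|\\&\ge a_kr_k|\sin(\phi_k+\xi)-\sin\phi_k|-|\xi|s_k/s_{k-1}-r_{k+1}.\end{aligned}$$
The sine difference is bounded away from zero in probability, uniformly in $\phi_k$, and $a_kr_k/s_k\to\infty$. Hence $\sqrt{n_k}\,|y(t')-y(b)|\to\infty$ in probability on a whole open set of parameters. In Theorem 4, condition (DC1) can therefore not be replaced by $C^{1,\alpha}$ smoothness for any $\alpha<1$.

Finally, take the graph of $f_0$ as the set $Q\subset R^3$, with the purely linear objective $\langle c,x\rangle$, $c_3>0$, and the same constraint. This reproduces the example with affine data, so (DC2) cannot be omitted either.
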